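# Sharp Logarithmic Error Rates for One-Hidden-Layer MLPs under Gaussian Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weight noise is injected during training so that a multilayer perceptron (MLP) will predict well when its weights are noisy. This paper determines how well any choice of weights can do so. The MLP has $m$ logistic hidden nodes and a linear output, and its input is uniform on $[1,2]^n$. At test time, all weights and biases carry independent Gaussian noise of variance $0<S\le1$. For multiplicative noise and $m$ at least a fixed power of $2/S$, the best mean square error, in the worst case over $s$-Hölder targets, has exact order $(\log m+\sqrt{(\log m)/S})^{-2s}$. The lower bound holds for every activation function. For additive noise, the order is $(\log m)^{-2s}$ once $m$ is large in terms of $S$. The constants depend only on $n$ and $s$. We also consider on-line noise injection with weight decay $0<\alpha\le1/3$, bounded training outputs and vanishing, non-summable step sizes. At each late step, with probability at least $1-\alpha$, the lower bounds hold with $1/(\alpha S)$ in place of $m$, whatever the width. Finally, a second hidden layer restores a polynomial rate under both kinds of noise.

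## I. INTRODUCTION

Murray and Edwards [2] proposed to make an MLP fault tolerant by perturbing its weights at every training step. The objectives of such algorithms were studied in [3], [4]. Sum, Leung and Ho [1] analyzed the convergence of two versions, which combine weight decay with multiplicative weight noise (MWN-WD) or additive weight noise (AWN-WD). They judged the trained networks by their test error under Gaussian weight noise. Their theorems say nothing about the size of this error. It is natural to ask whether they could be strengthened to guarantee an accurate network, given a moderate width and a moderately small decay constant.

There are two reasons to expect so. Without noise, $m$ logistic nodes approximate a function of $n$ variables with $s$ bounded derivatives to squared error $O(m^{-2s/n})$ [5]. Moreover, in the first-order expansion used in [1], the error caused by multiplicative noise can be divided by $r$ by replicating every node $r$ times.

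The closest rigorous results are qualitative. Foong *et al.* [6] and Manita *et al.* [7] proved universal approximation theorems for networks with random weights or dropout. The former also found restrictions on the variance functions of shallow ReLU networks. The dependence of the output variance on the width was examined in [8], [9]. Reliable Boolean computation with deep noisy circuits goes back to von Neumann [10] and has been extended to neural networks [11]. To our knowledge, the optimal approximation rate under Gaussian weight noise of a prescribed variance has not been determined.

We show that this rate is logarithmic. All results concern inputs in $[1,2]^n$, a linear output node, and test-time noise of variance $0<S\le1$. There are four contributions.

1) For **every** target, an MLP with $m$ hidden nodes under multiplicative noise has at least half the error that the best polynomial of degree $O(\log(m/S)+\sqrt{\log(m/S)/S})$ has on a central subcube. Weights and activations are arbitrary. For logistic nodes under additive noise, degree $O(\log(m/S))$ suffices, unless the error is already at least a constant times $S$ (Theorems 1 and 2).

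2) With bounded training outputs, $0<\alpha\le1/3$ and the vanishing step sizes of [1], each late iterate of MWN-WD or AWN-WD obeys these bounds with $1/\alpha$ in place of $m$, with probability at least $1-\alpha$. No width removes this floor (Theorem 3).

3) On Hölder classes, the width bounds are attained up to constants for large $m$. For multiplicative noise this is true jointly in $m$ and $S$, as soon as $m$ exceeds a fixed power of $2/S$ (Theorem 4).

4) Two hidden layers attain a polynomial rate on the same classes (Theorem 5). Weight noise therefore creates an exponential depth separation even for $n=1$, whereas the noise-free separations in [12], [13] let the dimension grow.

Several ideas in the proofs are borrowed. Logarithmic rates are familiar from statistical deconvolution [14], and Mellin transforms are standard for multiplicative measurement errors [15]. Lemma 2 uses a complex version of the Chapman–Robbins argument [16]. Lemmas 5 and 6 adapt Barron's representation and Maurey's sampling argument [17]. The averaging in Section VII follows the multiplexing idea of [10].

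Section II gives the background. Sections III and IV prove the lower bounds, and Section V applies them to training. Section VI establishes the optimal rates, and Section VII treats two hidden layers. Discussions and the conclusion follow.

## II. BACKGROUND

Let $\Omega=[1,2]^n$, $\Omega_0=[5/4,7/4]^n$ and $0<S\le1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $n$ and, where it appears, the smoothness $s$. **They never depend on $S$.** We write

$$\Lambda(L)=L+\sqrt{L/S}.$$

### A. Network Model

With $\sigma(t)=1/(1+e^{-t})$, the MLP is

$$f(x,w)=\sum_{i=1}^m d_i\,\sigma(a_i^Tx+c_i).$$

Let $d=(d_1,\dots,d_m)$, $u_i=(a_i,c_i)$, $u=(u_1,\dots,u_m)$ and $w=(d,u)$.

Let $b$ have independent $\mathcal N(0,S)$ entries. The perturbed weights are $\tilde w=w+b\otimes w$ for multiplicative noise and $\tilde w=w+b$ for additive noise, where $\otimes$ is the entrywise product. The perturbed hidden outputs are denoted by $\tilde z_i(x)$.

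### B. Prediction Error

For a target $g\in L^2(\Omega)$, define

$$\mathcal E(w,g)=\int_\Omega E\big[(g(x)-f(x,\tilde w))^2\big]\,dx .$$

Superscripts $\times$ and $+$ indicate the kind of noise. Put $F(x)=Ef(x,\tilde w)=\sum_i d_iE\tilde z_i(x)$ and $\mathcal V=\int_\Omega\operatorname{Var}f(x,\tilde w)\,dx$. Then $\mathcal E=\int_\Omega(g-F)^2+\mathcal V$. By independence,

$$\mathcal V^\times\ge S\sum_i d_i^2\int_\Omega E\tilde z_i^2,\qquad 
\mathcal V^+=\sum_i\int_\Omega\big(d_i^2\operatorname{Var}\tilde z_i+S\,E\tilde z_i^2\big).\tag{1}$$

### C. Polynomial Approximation

Let $\mathcal P_K$ be the real polynomials of degree at most $K$ in each variable, and let

$$D_K(g)=\inf_{P\in\mathcal P_K}\int_{\Omega_0}(g-P)^2 .$$

Since $D_K(g)\le2\int_\Omega(g-F)^2+2D_K(F)$, we have

$$D_K(F)\le\mathcal V\quad\Longrightarrow\quad \mathcal E(w,g)\ge\tfrac12D_K(g)\ \text{ for every }g.\tag{2}$$

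Write $s=l+\beta$, with $l\ge0$ an integer and $0<\beta\le1$. The Hölder ball $\mathcal H^s(Q)$ on a cube $Q$ consists of the functions whose derivatives of order at most $l$ are bounded by 1, and whose derivatives of order $l$ are $\beta$-Hölder with constant 1. We abbreviate $\mathcal H^s(\Omega)$ to $\mathcal H^s$.

We use Jackson's theorem [18], combined with the standard extension of Hölder functions, in the following form. Suppose the side of $Q$ lies in $[\kappa,5]$ and $K\ge1$ is an integer. Then every member of $\mathcal H^s(Q)$ is uniformly within $CK^{-s}$ of a member of $\mathcal P_K$. It is also uniformly within $CK^{-s}$ of a real trigonometric polynomial $\sum_{\|k\|_\infty\le K}\gamma_ke^{\mathrm ik^Ty}$ that is bounded by $C$ on $\mathbb R^n$.

The next estimate is Bernstein's.

**Lemma 1:** Let $I$ be a closed interval of length at most 1, and let $0<\delta\le1$. Suppose $G$ is real on $I^n$, holomorphic near the set $\{\zeta\in\mathbb C^n:\operatorname{dist}(\zeta_j,I)\le\delta\text{ for all }j\}$, and bounded by $B$ on that set. Then some $P\in\mathcal P_K$ satisfies $|G-P|\le CB\delta^{-n}e^{-\delta K}$ on $I^n$.

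**Proof:** Substitute $x_j=x_*+\ell\cos\theta_j$, where $x_*$ is the midpoint of $I$ and $\ell\le1/2$ is its half-length. The strip $|\operatorname{Im}\theta_j|\le\delta$ is mapped within distance $\delta$ of $I$. Shifting contours bounds the $k$th Fourier coefficient by $Be^{-\delta\|k\|_1}$. The terms with $\|k\|_\infty\le K$ form a member of $\mathcal P_K$. Summing the other terms gives the bound. Q.E.D.

## III. LOWER BOUND FOR MULTIPLICATIVE WEIGHT NOISE

Let $\xi_0,\xi_1,\dots,\xi_n$ be independent $\mathcal N(1,S)$ variables, and let $\xi=(\xi_1,\dots,\xi_n)$. A hidden node receives

$$\tilde p(x)=a^T(x\otimes\xi)+c\,\xi_0 .$$

It therefore sees $x$ only through $x\otimes\xi$. We first show that its mean output is close to a polynomial, and then sum over the nodes.

### A. A Single Hidden Node

**Lemma 2:** Let $\psi:\mathbb R\to\mathbb R$ be Borel measurable, and let $(a,c)$ be arbitrary. Suppose $N^2=\int_\Omega E\psi(\tilde p(x))^2dx$ is finite. If $L\ge\max\{1,\log(1/S)\}$ and $K\ge C\Lambda(L)$, then $G(x)=E\psi(\tilde p(x))$ satisfies

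$$D_K(G)^{1/2}\le e^{-L}N.$$

**Proof:** Put $\Psi(y)=E\psi(a^Ty+c\xi_0)$. Then

$$G(x)=\int\Psi(y)\prod_{j=1}^n\rho(x_j,y_j)\,dy,\qquad 
\rho(x,y)=\frac{e^{-(y/x-1)^2/(2S)}}{x\sqrt{2\pi S}}.\tag{3}$$

Consider scalars $x\in[1,2]$ and $\zeta\in\mathbb C$ with $|\zeta-x|\le1/10$. Put $q=x/\zeta$ and $A=2\operatorname{Re}(q^2)-1$. Then $|q-1|\le\frac{10}9|\zeta-x|\le\frac19$, so $A\ge43/81$. Also,

$$(2\operatorname{Re}q-1)^2-A=2|q-1|^2.$$

Substituting $y=x\eta$ and completing the square gives

$$\int\frac{|\rho(\zeta,y)|^2}{\rho(x,y)}\,dy=\frac{|q|^2}{\sqrt A}\exp\frac{|q-1|^2}{SA}\le2\exp\frac{3|\zeta-x|^2}{S}.$$

Now let $x\in\Omega$ and $\zeta\in\mathbb C^n$ satisfy $\|\zeta-x\|_\infty\le1/10$. The Cauchy–Schwarz and Jensen inequalities give

$$\Big(\int\Big|\Psi(y)\prod_j\rho(\zeta_j,y_j)\Big|\,dy\Big)^2\le2^ne^{3\|\zeta-x\|_2^2/S}\,E\psi(\tilde p(x))^2.\tag{4}$$

The last expectation is finite for almost every $x$. Hence the integrand in (3), which is holomorphic in $\zeta$, has locally bounded $L^1$ norm. Thus (3) extends $G$ holomorphically to the points at coordinatewise distance less than $1/10$ from $\Omega$.

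Take $\delta=\min\{1,\sqrt{SL}\}/20$, and suppose $\|\zeta-x^0\|_\infty\le\delta$ for some $x^0\in\Omega$. Average (4) over the points $x\in\Omega$ with $\|x-x^0\|_\infty\le\delta$. This set has volume at least $\delta^n$, so

$$|G(\zeta)|\le C\delta^{-n/2}e^{6n\delta^2/S}N.$$

We have $\delta^{-1}\le20e^{L/2}$, $\delta^2/S\le L/400$ and $\delta\Lambda(L)\ge L/20$. Lemma 1 therefore gives a uniform error of at most $Ce^{nL-\delta K}N$. This is at most $e^{-L}N$ when $K/\Lambda(L)$ exceeds a large constant. Q.E.D.

### B. The Whole Network

**Theorem 1:** Let $M\ge3$ and $K\ge C\Lambda(\log(M/S))$. Assume one of the following.

(i) $m\le M$, and each hidden node has an arbitrary Borel activation function.

(ii) $\|u\|_2^2\le M$, the nodes are logistic, and $m$ is arbitrary.

Then, for every $g\in L^2(\Omega)$,

$$\mathcal E^\times(w,g)\ge\tfrac12D_K(g).\tag{5}$$

**Proof:** We may assume that the error is finite and discard nodes with $d_i=0$. A sum of independent variables is square integrable only if every term is. Hence (1) applies, and each $N_i^2=\int_\Omega E\tilde z_i^2$ is finite. Put $L=C'\log(M/S)$, where $C'$ is a large constant.

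In case (i), Lemma 2 and (1) give

$$D_K(F)^{1/2}\le e^{-L}\sum_i|d_i|N_i\le e^{-L}\sqrt{M/S}\;\mathcal V^{1/2}.$$

In case (ii), we claim that $D_K(E\tilde z_i)^{1/2}\le Ce^{-L}\|u_i\|_2N_i$. For $\|u_i\|_2\ge1$, this follows from Lemma 2. For $\|u_i\|_2<1$, the mean input to the node is bounded by $C$, so $N_i\ge\kappa$. Also $E(\tilde z_i-\frac12)^2\le C\|u_i\|_2^2$, because $|\sigma(t)-\frac12|\le|t|/4$. Lemma 2 with $\psi=\sigma-\frac12$ then proves the claim. Summing and using (1) gives

$$D_K(F)^{1/2}\le Ce^{-L}\sqrt{M/S}\,\mathcal V^{1/2}.$$

In both cases $D_K(F)\le\mathcal V$, and (2) applies. Q.E.D.

## IV. LOWER BOUND FOR ADDITIVE WEIGHT NOISE

The argument above fails for additive noise, since a node with large weights keeps a sharp transition. However, every active node passes on the noise of its output weight. An accurate network must therefore keep the mean inputs of all nodes negative on an inner cube. There, the mean outputs again have controlled holomorphic extensions.

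**Theorem 2:** Let $M\ge3$ and $K\ge C\log(M/S)$. If the nodes are logistic and $\min\{m,\|d\|_2^2\}\le M$, then for every $g\in L^2(\Omega)$,

$$\mathcal E^+(w,g)\ge\min\Big\{\frac{S}{8\cdot4^n},\ \frac12D_K(g)\Big\}.\tag{6}$$

**Proof:** Put $p_i(x)=a_i^Tx+c_i$ and $v(x)=S(1+\sum_jx_j^2)$. Then $\tilde z_i$ has the law of $\sigma(p_i+\sqrt vZ)$, where $Z$ is standard normal. Let $\Omega_1=[9/8,15/8]^n$.

Suppose $p_i(x^0)\ge0$ for some $i$ and some $x^0\in\Omega_1$. Then $p_i\ge0$, and hence $E\tilde z_i^2\ge1/4$, on at least half of the cube of side $1/4$ centered at $x^0$. By (1), $\mathcal V\ge S/(8\cdot4^n)$. We may therefore assume that **every $p_i$ is negative on $\Omega_1$**.

Put $J_i=\int_{\Omega_1}e^{2p_i}$. On $\Omega_1$ we have $E\tilde z_i^2\ge\sigma(p_i)^2/2\ge e^{2p_i}/8$. Gaussian integration by parts and the inequality $\sigma'(t)\ge e^{-|t|}/4$ also give

$$\operatorname{Var}\tilde z_i\ge\big(E[Z\sigma(p_i+\sqrt vZ)]\big)^2=v\big(E\sigma'(p_i+\sqrt vZ)\big)^2\ge\kappa Se^{2p_i}.$$

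Consequently,

$$\mathcal V\ge\kappa S\sum_i(d_i^2+1)J_i.\tag{7}$$

Next, the mean output of node $i$ extends holomorphically, wherever $\operatorname{Re}v(\zeta)>0$, as

$$G_i(\zeta)=\frac1{\sqrt{2\pi v}}\int_{\mathbb R}\sigma(t)e^{-(t-p)^2/(2v)}dt,\qquad p=p_i(\zeta),\quad v=v(\zeta).$$

Let every $\zeta_j$ be within $1/64$ of $[5/4,7/4]$. Then $|\arg v|\le1/32$ and $|v|\le5n$. The cube of side $1/8$ centered at $\operatorname{Re}\zeta$ lies in $\Omega_1$. Negativity of $p_i$ on this cube and Jensen's inequality give, respectively,

$$\operatorname{Re}p<-\|a_i\|_1/16,\qquad e^{2\operatorname{Re}p}\le8^nJ_i.\tag{8}$$

Since $|\operatorname{Im}p|\le\|a_i\|_1/64$, the number $\omega=-p/|p|$ satisfies $|\arg\omega|\le1/4$.

In the double sector $|\operatorname{Im}t|\le|\operatorname{Re}t|$, we have $|1+e^t|\ge1/2$. Indeed, either $|\operatorname{Im}t|\le\pi/2$, so that $\operatorname{Re}e^t\ge0$, or $|\operatorname{Re}t|>\pi/2$. Hence $\sigma$ has no poles in this sector, and $|\sigma(t)|\le2e^{\operatorname{Re}t}$ there.

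We may thus rotate the contour from $\mathbb R$ to $\omega\mathbb R$, with Gaussian decay throughout the rotation. As $\operatorname{Re}(\omega^2/v)\ge1/(2|v|)$, we obtain

$$|G_i(\zeta)|\le\frac2{\sqrt{2\pi|v|}}\int_{\mathbb R}\exp\Big(r\operatorname{Re}\omega-\frac{(r+|p|)^2}{4|v|}\Big)dr\le2\sqrt2\,e^{|v|+\operatorname{Re}p}.$$

By (8), this is at most $C\sqrt{J_i}$. Lemma 1 now yields

$$D_K(F)^{1/2}\le Ce^{-K/64}\sum_i|d_i|\sqrt{J_i}.$$

The sum is at most $\sqrt m\,(\sum_i d_i^2J_i)^{1/2}$, and also at most $\|d\|_2(\sum_iJ_i)^{1/2}$. By (7), it is at most $C\sqrt{M/S}\,\mathcal V^{1/2}$. Our choice of $K$ gives $D_K(F)\le\mathcal V$, and (2) applies. Q.E.D.

## V. ERROR FLOORS OF THE MWN-WD AND AWN-WD ALGORITHMS

Both algorithms in [1] have the form

$$w(t+1)=(1-\mu(t)\alpha)\,w(t)+\mu(t)\big(y_t-f(x_t,\tilde w(t))\big)\,(\nabla_wf)(x_t,\tilde w(t)).\tag{9}$$

The noise at step $t$ is independent of the current sample and of the past. We assume that $x_t\in\Omega$ and $|y_t|\le2$. The initial weights and the positive step sizes are deterministic, and

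$$0<\alpha\le\tfrac13,\qquad\mu(t)\to0,\qquad\sum_t\mu(t)=\infty.\tag{10}$$

Convergence of the iterates is neither assumed nor used.

**Lemma 3:** For both algorithms, $\limsup_tE\|d(t)\|_2^2\le5/\alpha$. For MWN-WD, also $\limsup_tE\|u(t)\|_2\le C/\alpha^2$. These bounds hold for every $m$.

**Proof:** By induction, all moments are finite at every step. Drop the index $t$, and put $q=d^T\tilde z$ and $e=y-\tilde d^T\tilde z$. Let $E_d$ average over the noise on $d$ alone. Then $E_de=y-q$ and $E_de^2=(y-q)^2+N$. Here $N\le\|d\|_2^2$ for multiplicative noise, and $N\le m$ for additive noise. Hence

$$E_d\|d(t+1)\|_2^2\le(1-\mu\alpha)^2\|d\|_2^2+2\mu(1-\mu\alpha)q(y-q)+\mu^2m\big((y-q)^2+N\big).$$

For large $t$, we have $\mu m\le\alpha/4$ and $\mu m^2\le1$. Also $2q(y-q)\le4-(y-q)^2$. With $W=E[(y-q)^2+\|d\|_2^2]$, it follows that

$$E\|d(t+1)\|_2^2\le(1-\mu\alpha)E\|d\|_2^2+5\mu-\tfrac14\mu\alpha W.\tag{11}$$

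Together with (10), this proves the first claim.

For multiplicative noise, (9) gives $\|u(t+1)\|_2\le(1-\mu\alpha)\|u\|_2+C\mu|e|\,\|\tilde d\|_2$. Since $E[|e|\,\|\tilde d\|_2]\le2W$, there is a constant $C_1$ with

$$E\|u(t+1)\|_2\le(1-\mu\alpha)E\|u\|_2+C_1\mu W.$$

Add $4C_1/\alpha$ times (11). The quantity $H(t)=E\|u(t)\|_2+(4C_1/\alpha)E\|d(t)\|_2^2$ then satisfies

$$H(t+1)\le(1-\mu\alpha)H(t)+20C_1\mu/\alpha.$$

Therefore $\limsup_t H(t)\le20C_1/\alpha^2$. Q.E.D.

**Theorem 3:** Under the assumptions of this section, fix any width and any initial weights. For each sufficiently large $t$, the following holds with probability at least $1-\alpha$, simultaneously for all $g\in L^2(\Omega)$.

(i) For MWN-WD, $w(t)$ satisfies (5) with $K=C\Lambda(\log\frac1{\alpha S})$.

(ii) For AWN-WD, $w(t)$ satisfies (6) with $K=C\log\frac1{\alpha S}$.

**Proof:** By Lemma 3 and Markov's inequality, with the stated probability we have $\|u(t)\|_2^2\le C\alpha^{-6}$ in case (i) and $\|d(t)\|_2^2\le6\alpha^{-2}$ in case (ii). Apply Theorem 1(ii) or Theorem 2. Q.E.D.

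## VI. OPTIMAL RATES

Define

$$R(m,S)=\sup_{g\in\mathcal H^s}\ \inf_w\ \mathcal E(w,g),$$

where $w$ ranges over logistic MLPs with one hidden layer of at most $m$ nodes. To match Theorem 1, we undo the averaging effect of the noise frequency by frequency, in the variables $\log x_j$.

### A. Attenuation of a Frequency

For a scalar $\xi\sim\mathcal N(1,S)$ and real $t$, let $\phi_\pm(t)=E\big[|\xi|^{\mathrm it}\,\mathbf 1\{\pm\xi>0\}\big]$.

**Lemma 4:** For all real $t$,

$$|\phi_-(t)|\le\tfrac12|\phi_+(t)|,\qquad|\phi_+(t)|\ge\tfrac12\exp\big(-C\min\{St^2,|t|\}\big).$$

**Proof:** Let $\Phi$ be the standard normal distribution function. For real $\beta$, put

$$Y_t(\beta)=e^{-\beta^2/4}\int_0^\infty\eta^{\mathrm it}e^{\beta\eta-\eta^2/2}d\eta,\qquad\chi=\frac{Y_t}{Y_0},\qquad W=Y_0^2=2\pi e^{\beta^2/2}\Phi(\beta)^2.$$

Thus $\chi(\beta)=E[\eta^{\mathrm it}\mid\eta>0]$ for $\eta\sim\mathcal N(\beta,1)$. In particular, $|\chi|\le1$, and $|\chi(\beta)|\to1$ as $\beta\to\infty$. With $\beta_0=S^{-1/2}\ge1$,

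$$|\phi_\pm(t)|=\Phi(\pm\beta_0)\,|\chi(\pm\beta_0)|.\tag{12}$$

Integration by parts shows that $Y_t''=(\beta^2/4+1/2+\mathrm it)Y_t$. Hence

$$(W\chi')'=\mathrm itW\chi,\qquad\big(W(|\chi|^2)'\big)'=2W|\chi'|^2.$$

Since $W\chi'=Y_t'Y_0-Y_0'Y_t$ tends to zero at $-\infty$, we get

$$W\chi'=\mathrm it\int_{-\infty}^\beta W\chi,\qquad W(|\chi|^2)'=2\int_{-\infty}^\beta W|\chi'|^2.\tag{13}$$

The second identity shows that $|\chi|$ is nondecreasing. The first claim now follows from (12) and $\Phi(-1)/\Phi(1)<1/2$. Monotonicity also gives

$$|\chi(\beta_0)|\ge|\chi(0)|=\frac{|\Gamma(\frac{1+\mathrm it}2)|}{\Gamma(\frac12)}=\cosh(\pi t/2)^{-1/2}\ge e^{-\pi|t|/4}.$$

For the bound involving $St^2$, define

$$I(\beta)=\frac1{W(\beta)}\int_{-\infty}^\beta W,\qquad J(\beta)=\frac1{W(\beta)}\int_{-\infty}^\beta WI^2.$$

We have $W'/W\sim|\beta|$ at both ends of the line. By l'Hôpital's rule, $I\to0$ at $-\infty$, while $I\sim\beta^{-1}$ and $J\sim\beta^{-3}$ at $+\infty$. So $J(\beta)\le C\beta^{-3}$ for $\beta\ge1$.

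By (13) and monotonicity, $|\chi'|\le|t|\,I|\chi|$, and then $(|\chi|^2)'\le2t^2J|\chi|^2$. Integrating from $\beta_0$ to $\infty$ gives

$$|\chi(\beta_0)|\ge\exp\Big(-t^2\int_{\beta_0}^\infty J\Big)\ge e^{-CSt^2}.$$

As $\Phi(\beta_0)\ge1/2$, the second claim follows from (12). Q.E.D.

### B. From Fourier Integrals to Networks

Below, $\|\nu\|$ denotes the total variation of a signed measure $\nu$.

**Lemma 5:** Let $A(y)=\int\cos(\omega^Ty+\vartheta(\omega))\,d\nu_0(\omega)$, where $\nu_0\ge0$ and $\int(1+\|\omega\|_2)\,d\nu_0\le B$. For each $\ell\ge1$, there is a signed measure $\nu$ on $\mathbb R^{n+1}\setminus\{0\}$ with $\|\nu\|\le\ell B$ such that

$$A_\ell(y)=\int\operatorname{sgn}(a^Ty+c)\,d\nu(a,c)$$

equals $A(y)$ for $\|y\|_2\le\ell$. On all of $\mathbb R^n$, the function $A_\ell$ is bounded by $B$ and is $B$-Lipschitz.

**Proof:** Fix $\omega$, and put $h(t)=\cos(t+\vartheta(\omega))$ and $T=\ell\|\omega\|_2$. The expression

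$$\frac{h(T)+h(-T)}2+\frac12\int_{-T}^Th'(\tau)\operatorname{sgn}(t-\tau)\,d\tau$$

equals $h$ evaluated at the point of $[-T,T]$ nearest to $t$. Put $t=\omega^Ty$, represent the constant term with $(a,c)=(0,1)$, and integrate against $\nu_0$. Q.E.D.

**Lemma 6:** Let $\nu$ be a finite signed measure on $\mathbb R^{n+1}\setminus\{0\}$. Under multiplicative noise, put $F_\nu(x)=\int E\operatorname{sgn}(\tilde a^Tx+\tilde c)\,d\nu$. Over logistic MLPs with $2r$ hidden nodes,

$$\inf_w\mathcal E^\times(w,g)\le\int_\Omega(g-F_\nu)^2+\frac{16\|\nu\|^2}r.$$

**Proof:** We may assume $\nu\ne0$. Draw $r$ weight vectors independently from $|\nu|/\|\nu\|$. Give these nodes the activation $\mathbf 1\{t>0\}$ and output weights $\pm2\|\nu\|/r$, according to the sign of $\nu$. Add $r$ logistic nodes with zero hidden weights and output weights $-2\nu(\mathbb R^{n+1})/r$.

Averaged over both the sample and the noise, the output has mean $F_\nu$. Its $2r$ independent terms each have variance at most $8\|\nu\|^2/r^2$. Some sample therefore attains the stated bound.

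Finally, replace each step activation by $\sigma$ and multiply its hidden weights by $\tau\to\infty$. The noisy input to each such node is a nondegenerate Gaussian. The error therefore converges by dominated convergence. Q.E.D.

### C. Matching Bounds

**Theorem 4:** Let $s>0$, $0<S\le1$ and $m\ge(2/S)^{C}$. Then

$$\kappa\,\Lambda(\log m)^{-2s}\le R^\times(m,S)\le C\,\Lambda(\log m)^{-2s},\tag{14}$$

$$\kappa\min\{S,(\log m)^{-2s}\}\le R^+(m,S)\le C(\log m)^{-2s}.\tag{15}$$

In particular, for either kind of noise and every fixed $S\in(0,1]$, we have $\kappa\le(\log m)^{2s}R(m,S)\le C$ for all sufficiently large $m$.

**Proof:** *Lower bounds.* For an integer $K\ge1$, the function $g(x)=\kappa K^{-s}\sin(8\pi Kx_1)$ belongs to $\mathcal H^s$. It has $2K$ full periods on $[5/4,7/4]$. Fix $x_2,\dots,x_n$. A polynomial of degree at most $K$ in $x_1$ changes sign inside at most $K$ of these periods. In each remaining period, there is a half on which its product with $g$ is nonpositive. Thus $D_K(g)\ge\kappa K^{-2s}$. Apply Theorems 1 and 2 with $M=m$, noting that $\log(m/S)\le2\log m$.

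*Upper bound in (14).* Let $K\ge2$ be an integer, and put $\Theta=\min\{SK^2,K\}+\log K$. Jackson's theorem in logarithmic coordinates gives a real function

$$T(x)=\sum_{\|k\|_\infty\le K}\gamma_k\prod_{j=1}^nx_j^{\mathrm ik_j},\qquad|\gamma_k|\le C,\qquad\sup_\Omega|g-T|\le CK^{-s}.$$

With $k_0=-\sum_{j=1}^nk_j$, define

$$\lambda_k=\prod_{j=0}^n\phi_+(k_j)-\prod_{j=0}^n\phi_-(k_j).$$

Lemma 4 gives $|\lambda_k|\ge e^{-C\Theta}$. Define

$$A^*(y)=\operatorname{Re}\sum_k\frac{\gamma_k}{\lambda_k}\prod_{j=1}^ny_j^{\mathrm ik_j}$$

on the open positive orthant, and $A^*=0$ elsewhere. Put $B=2+\sum_k|\gamma_k/\lambda_k|$, so that $|A^*|\le B\le e^{C\Theta}$.

For $x\in\Omega$, let $X=(x\otimes\xi)/\xi_0$. This vector lies in the positive orthant exactly when $\xi_0,\dots,\xi_n$ all have the same sign. By the definition of $\lambda_k$,

$$E[\operatorname{sgn}(\xi_0)A^*(X)]=T(x).\tag{16}$$

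We next truncate $A^*$. The density of $\xi_j$ is at most $1/2$ on $[-1/2,1/2]$. Hence $P(|\xi_j|\le\eta)\le2\eta$ for all $\eta>0$. Conditioning on the numerator gives

$$P(|\xi_j/\xi_{j'}|\ge\ell)\le3/\ell\qquad(j\ne j').\tag{17}$$

Set $\ell_0=BK^s$. Multiply $A^*$ by a smooth cutoff with values in $[0,1]$ that equals 1 on $[1/\ell_0,\ell_0]^n$, is supported in $[1/(2\ell_0),2\ell_0]^n$, and has derivatives of order $l\le n+2$ bounded by $C\ell_0^l$. Call the product $A$. By (17),

$$E|A(X)-A^*(X)|\le CB/\ell_0=CK^{-s}.$$

All derivatives of $A$ of order at most $n+2$ are bounded by $CB(K\ell_0)^{n+2}$, and its support has volume at most $(2\ell_0)^n$. Integration by parts bounds its Fourier transform:

$$\int(1+\|\omega\|_2)|\hat A(\omega)|\,d\omega\le B_1:=CBK^{n+2}\ell_0^{2n+2}.$$

Apply Lemma 5 with $\ell=B_1K^s$. It gives a measure with $\|\nu\|\le e^{C\Theta}$, and (17) gives

$$E|A_\ell(X)-A(X)|\le CB_1/\ell=CK^{-s}.$$

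Since $\operatorname{sgn}(\tilde a^Tx+\tilde c)=\operatorname{sgn}(\xi_0)\operatorname{sgn}(a^TX+c)$, we have $F_\nu(x)=E[\operatorname{sgn}(\xi_0)A_\ell(X)]$. With (16), this shows that $|F_\nu-g|\le CK^{-s}$ on $\Omega$. By Lemma 6, $e^{C\Theta}$ nodes attain error $CK^{-2s}$.

Finally, let $L=\log m$ and $K=\lfloor\kappa\Lambda(L)\rfloor$. Then $\Theta\le4\kappa L+\log(2L/\sqrt S)$. Choose $\kappa$ small, and then choose the exponent in the assumption on $m$ large. This ensures $K\ge2$ and $e^{C\Theta}\le m$.

*Upper bound in (15).* Let $v(x)=S(1+\|x\|_2^2)$. Apply Jackson's theorem to $ge^{-v/2}$ in the variables $e^{x_j}$. We obtain

$$\Big|g(x)-e^{v(x)/2}\sum_{k\in\{0,\dots,K\}^n}\gamma_ke^{k^Tx}\Big|\le CK^{-s}.$$

The polynomial is bounded by $C$ on $[e,e^2]^n$. Expanding it in Chebyshev polynomials shows that $\sum_k|\gamma_k|\le e^{CK}$.

For each $k$, use $r$ nodes with $a=k$, $c=-\tau$ and $d=\gamma_ke^\tau/r$. As $\tau\to\infty$, the noisy contribution of such a node tends to $(\gamma_k/r)e^{k^Tx+\sqrt vZ}$. The convergence holds in mean square, because $\sigma(t)\le e^t$ supplies a dominating function.

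The limiting output has mean $e^{v/2}\sum_k\gamma_ke^{k^Tx}$ and variance at most $e^{CK}/r$. Hence $e^{CK}$ nodes attain error $CK^{-2s}$. Take $K=\lfloor\kappa\log m\rfloor$. Q.E.D.

## VII. MLPs WITH TWO HIDDEN LAYERS

A first hidden layer can average many noisy readings of the input before a second layer acts on them. Here the network is fully connected, and every weight and bias is noisy.

**Theorem 5:** Let $g\in\mathcal H^s$, $0<S\le1$, $m\ge2n+2$ and $s'=\min\{s,1\}$. For each kind of noise, there is a logistic MLP with two hidden layers and at most $m$ hidden nodes in total such that, respectively,

$$\mathcal E^\times\le Cm^{-2s/(2s+n+2)},\qquad\mathcal E^+\le Cm^{-s'/(s'+n+2)}.$$

**Proof:** Put $r=\lfloor m/(2n+2)\rfloor$. Let $e_1,\dots,e_n$ be the coordinate vectors.

*Multiplicative noise.* The first layer has $n+1$ groups of $r$ nodes. Group $j\ge1$ has $(a,c)=(e_j,0)$ and mean output $h(x_j)=E\sigma(x_j\xi_j)$. Group 0 has zero weights and outputs $1/2$.

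The derivatives of $h$ of each fixed order are bounded uniformly in $S$. Pairing positive and negative values of $\xi_1$ gives, for $t\in[1,2]$,

$$h'(t)=E\big[\xi_1\sigma'(t\xi_1)(1-e^{-2\xi_1/S})\mathbf 1\{\xi_1>0\}\big]\ge\kappa.$$

We can therefore apply Jackson's theorem in the coordinates $y_j=2h(x_j)\in[0,2]$. It gives a trigonometric polynomial $A$ of degree $K$ with $|A(y)-g(x)|\le CK^{-s}$. By Parseval's identity, Lemma 5 applies with $B=CK^{n/2+1}$. Take $\ell=2\sqrt n$.

Sample the second layer as in Lemma 6. A node with parameters $(a,c)$ has zero bias. It has weight $a_j/r$ on each node of group $j$, and weight $c/r$ on each node of group 0. Its noisy input is $a^TH+cH_0$, where the law of $(H,H_0)$ does not depend on $(a,c)$. The means are $EH=y/2$ and $EH_0=1/2$, and each coordinate has variance at most $2/r$.

Use the Lipschitz bound on $A_\ell$ when $H_0\ge1/4$. Otherwise, use its uniform bound and Chebyshev's inequality. This gives

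$$E\big|\operatorname{sgn}(H_0)A_\ell(H/H_0)-A(y)\big|^2\le CB^2/r.$$

Given the first layer, the network output has the same conditional mean as $\operatorname{sgn}(H_0)A_\ell(H/H_0)$. Its conditional variance is at most $CB^2/r$. Selecting a sample and passing to logistic nodes as in Lemma 6 gives

$$\mathcal E^\times\le C(K^{-2s}+K^{n+2}/r).$$

Take $K=\lceil r^{1/(2s+n+2)}\rceil$.

*Additive noise.* Extend $g$ to $[0,3]^n$ by composing it with the projection onto $\Omega$. Put $K=r^{1/(2s'+2n+4)}$ and $\theta(x)=e^{v(x)/2}$. For $t\in[0,3]^n$, define

$$q_t(x)=\theta(x)\sum_j\big(2\cosh(x_j-t_j)-2\big),\qquad\gamma(t)=3^ne^{-S/2}g(t)\big(\theta(t)K^2/\pi\big)^{n/2}.$$

Let $t$ be uniform on $[0,3]^n$, let $b\sim\mathcal N(0,S)$ be independent of it, and put $Y^0=e^{-K^2q_t(x)+b}$. Then

$$|E[\gamma(t)Y^0]-g(x)|\le CK^{-s'}\qquad(x\in\Omega).\tag{18}$$

To see this, substitute $t=x+y/K$. The range of $y$ lies between $[-K,K]^n$ and $[-2K,2K]^n$. On this range,

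$$0\le K^2(2\cosh(y_j/K)-2)-y_j^2\le Cy_j^4/K^2.$$

Since $g\theta^{n/2}$ is $s'$-Hölder, comparison with the integral of $e^{-\theta(x)\|y\|_2^2}$ proves (18).

For each $a\in\{0,\pm e_1,\dots,\pm e_n\}$, place $r$ nodes with weights $(a,-\tau)$ in the first layer. As $\tau\to\infty$, their average output multiplied by $e^\tau$ tends to an average $H_a$ of $r$ independent lognormal variables of mean $\theta(x)e^{a^Tx}$. Put $\Delta=\max_a|H_a-EH_a|$. The moment bounds for independent sums give $E\Delta^2\le C/r$ and $E\Delta^{18}\le C/r^9$.

Draw $r$ independent copies of $t$, and use one second-layer node for each. Give it bias $-\log r$ and output weight $\gamma(t)$. Choose its incoming weights, proportional to $e^\tau/r$, so that its noisy input tends to

$$-\log r-K^2Q_t+b,\qquad Q_t=\sum_j\big(e^{-t_j}H_{e_j}+e^{t_j}H_{-e_j}-2H_0\big).$$

Here $b$ is the noise on its bias. The noise on its incoming weights disappears in the limit, because it multiplies outputs that tend to zero. By dominated convergence, it suffices to bound the error of the limiting network.

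Let $Y$ be $r$ times the output of this node. We have $q_t\ge0$ and $|Q_t-q_t|\le C\Delta$. On the event $K^2\Delta\le1$, it follows that

$$|Y-Y^0|\le C\big(e^bK^2\Delta+e^{2b}/r\big).$$

The complementary event has probability at most $C(K^4/r)^9\le Cr^{-3}$, and always $Y\le r$. Thus $E(Y-Y^0)^2\le CK^4/r$ and $EY^2\le C$.

The noise on the output weights therefore contributes variance at most $C/r$. Since $|\gamma|\le CK^n$, replacing every $Y$ by $Y^0$ changes the rest of the output by at most $CK^{2n+4}/r$ in mean square. What remains is an average of $r$ independent copies of $\gamma(t)Y^0$, with variance at most $CK^{2n}/r$. By (18), some sample attains

$$\mathcal E^+\le C(K^{-2s'}+K^{2n+4}/r),$$

which is the claimed bound. Q.E.D.

## VIII. DISCUSSIONS

### A. A Fixed Simple Target

Theorems 1–3 apply to each target separately. Consider $g(x)=|x_1-3/2|$. The even orthonormal Legendre coefficients of $|t|$ have order $k^{-2}$, so $D_K(g)\ge\kappa K^{-3}$. Fix any $S\in(0,1]$ and either kind of noise. For all sufficiently small $\varepsilon$, one hidden layer needs

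$$m\ge\exp(\kappa\,\varepsilon^{-1/3})$$

nodes to reach error $\varepsilon$. Two hidden layers need only polynomially many. Likewise, for all sufficiently small $\alpha$, the floor in Theorem 3 is at least $\kappa(\log(1/\alpha))^{-3}$ at every width.

### B. On the First-Order Expansion

Linearizing $f$ in multiplicative noise gives the pointwise error $(g-f)^2+S\|w\otimes\nabla_wf\|_2^2$. Replace every node by $r$ copies with output weight $d_i/r$. This preserves the first term and divides the second by $r$. In the exact model, replication also divides the variance by $r$, but it leaves the mean $F$ unchanged. The linearization identifies $F$ with $f$. It therefore misses the cost of correcting the mean, which is the source of the exponential width.

### C. Scope of the Results

The lower bounds concern networks tested with noise. They do not restrict a network that is trained with noise and then run on exact hardware. Their proofs use the Gaussian law and the linear output node. The upper bounds show that suitable weights exist, and we do not claim that (9) finds them. In particular, we have not shown that training attains the floor in Theorem 3. Finally, multiplicative noise is not translation invariant, and the upper bound in (14) uses the fact that $\Omega$ avoids the coordinate hyperplanes.

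## IX. CONCLUSION

We have determined the weight noise tolerance of one-hidden-layer logistic MLPs for Hölder targets on $[1,2]^n$. Under multiplicative or additive Gaussian noise of any fixed variance in $(0,1]$, the optimal worst-case error eventually has order $(\log m)^{-2s}$, with constants independent of the variance. Under the assumptions of Section V, MWN-WD and AWN-WD also face a floor that is logarithmic in $1/\alpha$ at every width. Thus no refinement of their convergence analysis can give a worst-case noisy prediction error that decays polynomially in $m$ or $1/\alpha$. A second hidden layer makes a polynomial rate in $m$ possible.
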